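# Logarithmic Regret for Quantile Regression Across All Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression forecasts a whole distribution by fitting one predictor at each quantile level. Its loss has no curvature. Existing fast rates therefore rest on density lower bounds or similar noise conditions, and the known regret bounds for arbitrary sequences are of order $\sqrt T$. We show that fast rates need no such conditions once the loss is integrated over the levels, as in the continuous ranked probability score. Against the best bounded linear predictor at each level, the minimax regret over $T\ge d^3$ adversarial rounds in dimension $d$ is of order $d\log T$. A deterministic polynomial-time algorithm attains $O(d\log^2T)$ and extends to kernels. Against the best of $K$ quantile forecasters at each level, the minimax regret is of order $T^{1/3}(\log K)^{2/3}$. For independent data and a well-specified bounded convex class, ordinary quantile regression satisfies the offset complexity bound of least squares, again with no density condition.

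## 1 Introduction

Forecasts in meteorology, energy and epidemiology are often reported as probability distributions. A common way to produce them is quantile regression (Koenker and Bassett, 1978), which predicts the $u$-quantile of the response by $x^\top\beta(u)$, with a separate coefficient vector for every level $u\in(0,1)$. The result is usually evaluated by the continuous ranked probability score (CRPS; Gneiting and Raftery, 2007), which is twice the pinball loss integrated over $u$.

For predicting a mean, there is a sharp theory that needs no stochastic assumptions: online least squares has regret $O(d\log T)$ on every bounded sequence (Vovk, 2001; Azoury and Warmuth, 2001). Quantile regression has had no counterpart. The pinball loss is piecewise linear, and at any single level the minimax regret is of order $\sqrt T$. Faster rates have been obtained by assuming that the response has enough conditional mass near the quantile. Such assumptions can fail for discrete responses or gaps in the support, and they have no meaning for an arbitrary sequence.

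To our knowledge, it has remained open whether $\sqrt T$ is also the price of competing with the best predictor at all levels together. We settle this question for linear predictors and for finite sets of experts. A level is hard when the quantile function rises steeply there. A bounded quantile function has only a bounded total rise to distribute over the levels, and we show that an adaptive adversary cannot escape this constraint.

### 1.1 Contributions

**Methodology.** We give a deterministic algorithm that assigns a rank to each observation, fits a ridge regression to the observations ranked near each level, and projects the corrected fits onto the set of quantile functions. Its regret is $O(d\log^2T)$, and it runs in polynomial time. For expert advice, we show that rearranging level-wise exponential weights is minimax optimal up to a constant.

**Theoretical analysis.** We prove that the minimax regret is of order $d\log T$ for linear predictors and $T^{1/3}(\log K)^{2/3}$ for $K$ experts. For $m$ equally spaced levels, the regret against linear predictors is $O(d\log T+\sqrt{dT\log T}/m)$, and a term $\sqrt T/m$ is unavoidable.

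**Statistical consequences.** For independent data, we bound the integrated excess risk of ordinary quantile regression over any well-specified bounded convex class by an offset Rademacher complexity at the regression function. For a $d$-dimensional class the bound is $64d/n$, whether or not the response has a density.

### 1.2 Related Work

**Online quantile forecasting.** Gradient descent gives $O(\sqrt T)$ regret at each level (Zinkevich, 2003); see also Dzhamtyrova and Kalnishkan (2020). Berrisch and Ziel (2023) study the level-wise benchmark for forecast combination, and obtain fast rates in a stochastic setting under a density condition. Shen, Xia and Zhou (2024) prove logarithmic regret at one level in a linear model with Gaussian covariates and a noise density that is locally bounded below. Ding, Gibbs and Tibshirani (2025) and Liu, Dobriban and Orabona (2026) study coverage at several levels.

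The CRPS is mixable, which yields constant regret against one expert used at all levels (V'yugin and Trunov, 2019) and logarithmic regret against one linear point predictor (Dzhamtyrova and Kalnishkan, 2019). Our benchmark $u\mapsto\beta(u)$ is infinite-dimensional, so combining mixability with a finite cover gives only a polynomial rate.

**Statistical rates.** Fast rates for quantile regression are usually derived from density or noise conditions (Steinwart and Christmann, 2011; Belloni and Chernozhukov, 2011). Without such conditions, Dombry and Zaoui (2024) obtain CRPS bounds of order $n^{-1/2}$, up to logarithms, for parametric models.

**Techniques.** We use the minimax reduction of Abernethy et al. (2009) and the offset processes of Rakhlin and Sridharan (2015) and Liang, Rakhlin and Sridharan (2015). Our first algorithm is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005). Its dual variables are analogues of regression rank scores (Gutenbrunner and Jurečková, 1992; Carlier, Chernozhukov and Galichon, 2016), and its leverage-dependent windows resemble online row sampling (Cohen, Musco and Pachocki, 2016). Projection onto quantile functions is used by Petersen and Müller (2019) and Ding et al. (2025). Our second algorithm uses the rearrangement of Chernozhukov, Fernández-Val and Galichon (2010).

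## 2 Preliminaries

### 2.1 Notations

We write $[N]=\{1,\dots,N\}$ and $z_+=\max(z,0)$. The Euclidean norm is $\|\cdot\|$, the positive semidefinite order is $\preceq$, and the length of an interval $I$ is $|I|$. The relation $a\lesssim b$ means $a\le Cb$ for a universal constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

### 2.2 Quantile Forecasts

Let $\mathcal Q$ be the convex set of nondecreasing functions from $(0,1)$ to $[-1,1]$. A distribution on $[-1,1]$ with distribution function $F$ has a quantile function $Q_F\in\mathcal Q$, characterized by $Q_F(u)\le z\iff u\le F(z)$. The pinball loss is
$$
\ell_u(q,y)=\max_{a\in[u-1,u]}a(y-q).\tag{1}
$$
It is convex and 1-Lipschitz in each argument. For $q,y\in[-1,1]$ it lies in $[0,2]$, and checking the cases $q\le y$ and $q>y$ gives the representation (see Ehm et al., 2016)
$$
\ell_u(q,y)=\int_{-1}^1\big(1\{q\le z\}-1\{y\le z\}\big)\big(u-1\{y\le z\}\big)\,dz.\tag{2}
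$$
The score $S(Q,y)=\int_0^1\ell_u(Q(u),y)\,du$ is half the CRPS. For $Y\sim F$, the excess loss of a prediction $q$ at level $u$ is
$$
e_F(u,q)=E\ell_u(q,Y)-E\ell_u(Q_F(u),Y).
$$

## 3 Methodology

### 3.1 Setup

Fix a known horizon $T\ge4$. In round $t$ the learner sees $x_t\in\mathbb R^d$, announces $Q_t\in\mathcal Q$, and then sees $y_t\in[-1,1]$. An adversary may choose the data adaptively. The regret at level $u$ is
$$
\mathrm{Reg}_T(u)=\sum_{t=1}^T\ell_u(Q_t(u),y_t)-\min_{\|\beta\|\le1}\sum_{t=1}^T\ell_u(x_t^\top\beta,y_t).
$$
The minimizers need not be continuous in $u$, and their predictions may cross. For a probability measure $\nu$ on $(0,1)$, put $R_T^\nu=\int\mathrm{Reg}_T(u)\,\nu(du)$. Let $V_T^\nu$ be the infimum over learners of the worst-case value of $R_T^\nu$. We omit $\nu$ when it is Lebesgue measure.

### 3.2 Rank-Window Regression

We may assume $d\le T$. Otherwise, and also for features in a Hilbert space, replace each $x_t$ by its coordinates in the Gram–Schmidt basis of the features seen so far, padded with zeros to length $T$. Set
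$$
N=T,\qquad L=\lceil\log_2(2T^4)\rceil,\qquad\lambda=2^{10}L,\qquad A_t=\lambda I+\sum_{s\le t}x_sx_s^\top .
$$
Round $t$ has a leverage $\tau_t$, a window half-width $h_t$ and a scale $\eta_t$, defined by
$$
\tau_t=x_t^\top A_{t-1}^{-1}x_t,\qquad k_t=\lfloor8N\sqrt{L\tau_t}\rfloor+1,\qquad h_t=k_t/N,\qquad\eta_t=8L/h_t .
$$
For an integer $i$, let $u_i$ be $i/N$ clipped to $[0,1]$. For $j\in[N]$, let $\epsilon_i(j)=u_i-1\{j\le i\}$. This has mean zero when $j$ is uniform, and vanishes unless $i\in[N-1]$.

The algorithm assigns a rank $J_t\in[N]$ to every round. For each level $i\in[N-1]$, the rank determines a smoothed residual and a weight,
$$
g_t^i=\tfrac12\{\epsilon_{i-k_t}(J_t)+\epsilon_{i+k_t}(J_t)\},\qquad w_t^i=\frac2{h_t}1\{i-k_t<J_t\le i+k_t\}.
$$
From these we form
$$
H_t^i=\lambda I+\sum_{s\le t}w_s^ix_sx_s^\top,\qquad
\theta_t^i=\sum_{s\le t}g_s^i(H_{s-1}^i)^{-1}x_s,\qquad
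\hat q_t^i=x_t^\top(H_{t-1}^i)^{-1}\sum_{s<t}w_s^ix_sy_s .
$$
Thus $\hat q_t^i$ is a ridge prediction from the rounds ranked near $i$. We also track two families of nonnegative test statistics,
$$
G_t^i=\operatorname{tr}\big[\{A_t(H_t^i)^{-1}\}^L\big],\qquad
M_{s,t}^i=\cosh\{\eta_sx_s^\top(\theta_t^i-\theta_s^i)\}\exp\big\{\tfrac12\eta_s^2x_s^\top(H_t^i)^{-1}x_s-L\big\},\quad s\le t.
$$
With sums over $i$ ranging over $[N-1]$, define $\delta_t=N^{-1}\big|\sum_i\{\epsilon_i(J_t)-g_t^i\}\big|$ and the potential
$$
\Phi_t=\frac1N\sum_i\Big(\sum_{s\le t}g_s^i\hat q_s^i+\lambda\|\theta_t^i\|^2\Big)+\sum_{s\le t}\delta_s+\frac1{T^2}\sum_i\Big(G_t^i+\sum_{s\le t}M_{s,t}^i\Big).\tag{3}
$$
Given the past and $x_t$, the potential depends on $J_t$ but not otherwise on $y_t$.

**Algorithm 1: Rank-Window Regression.** In round $t$:

1. **Score the ranks.** For each $j\in[N]$, let $\kappa(j)$ be the value that $\Phi_t$ would take if $J_t=j$.
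2. **Project.** Let $\check\kappa$ be the greatest convex minorant of $\kappa$. Let $q_t^i$ be $N\{\check\kappa(i+1)-\check\kappa(i)\}$ clipped to $[-1,1]$. Announce $Q_t=q_t^i$ on $(u_{i-1},u_i]$ for $i\in[N-1]$, and $Q_t=q_t^{N-1}$ on $(u_{N-1},1)$.
3. **Assign the rank.** After seeing $y_t$, choose $J_t\in\arg\max_j\{jy_t/N-\kappa(j)\}$.

Step 2 is the isotonic regression of the scaled increments of $\kappa$. Away from the extreme levels, the first term of (3) contributes $(\hat q_t^{i-k_t}+\hat q_t^{i+k_t})/2$ to the $i$th scaled increment. The test statistics supply corrections that make the ranks behave like independent uniform variables. The statistic $G_t^i$ keeps each window representative of the whole design, and $M_{s,t}^i$ keeps the residuals nearly orthogonal to the features.

### 3.3 Level-Wise Selection of Experts

In forecast combination, the learner sees forecasts $q_{t,1},\dots,q_{t,K}\in\mathcal Q$ in place of $x_t$. The regret is
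$$
R_T^{\rm exp}=\sum_{t=1}^TS(Q_t,y_t)-\int_0^1\min_{k\in[K]}\sum_{t=1}^T\ell_u(q_{t,k}(u),y_t)\,du .
$$

**Algorithm 2: Rearranged Exponential Weights.** Given $\eta>0$, in round $t$:

1. **Weight.** At each level, form probabilities $\pi_{t,k}(u)\propto\exp\{-\eta\sum_{s<t}\ell_u(q_{s,k}(u),y_s)\}$.
2. **Rearrange.** Announce the quantile function of $F_t(z)=\int_0^1\sum_k\pi_{t,k}(u)1\{q_{t,k}(u)\le z\}\,du$.

Step 1 alone has worst-case regret of order $\sqrt{T\log K}$ at its best tuning. Step 2 lowers the loss whenever the weighted experts disagree, which permits a much larger $\eta$.

## 4 Theory

All statements about $R_T^\nu$ and $V_T^\nu$ refer to sequences that satisfy the following condition.

**Condition 1.** $\|x_t\|\le1$ and $|y_t|\le1$ for all $t$.

The first lemma shows that the pinball loss has curvature on average over the levels, for every distribution.

**Lemma 1.** *Let $F$ be a distribution function on $[-1,1]$.*

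*(i) For $q\in[-1,1]$ and $\xi\in\mathbb R$, we have $e_F(u,q)\ge0$ and*
$$
\xi\{q-Q_F(u)\}-\tfrac12e_F(u,q)\le\int_{-1}^1\big(|\xi|-\tfrac12|F(z)-u|\big)_+dz .
$$

*(ii) For measurable $q_1,\dots,q_K:(0,1)\to[-1,1]$ and measurable probability weights $\pi_k(u)$,*
$$
\int_0^1\sum_k\pi_k(u)\,e_F(u,q_k(u))\,du\ge\frac18\Big(\int_0^1\sum_k\pi_k(u)\,|q_k(u)-Q_F(u)|\,du\Big)^2 .
$$

To treat finite grids of levels together with the CRPS, we use a second condition.

**Condition 2.** There are $a\ge1$ and $b\ge0$ such that $\nu(I)\le a|I|+b$ for every interval $I$.

**Remark 1.** This is a condition on the score and places no restriction on the data. The CRPS has $(a,b)=(1,0)$. The uniform measure on $\{1/(m+1),\dots,m/(m+1)\}$ has $(a,b)=(2,1/m)$.

**Theorem 1.** *Assume Condition 1.*

*(i) Under Condition 2, $V_T^\nu\lesssim a\,d\log T+b\sqrt{dT\log T}$.*

*(ii) If $T\ge d^3$, then $V_T\asymp d\log T$.*

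*(iii) For every $u\in[1/4,3/4]$, $V_T^\nu\ge\nu(\{u\})\sqrt T/7$.*

Competing with a continuum of unrelated coefficient vectors thus has the same order of regret as competing with one vector under squared loss. For fixed $d$, a grid of about $\sqrt T$ levels already gives logarithmic regret, and part (iii) shows that this grid size is necessary up to logarithmic factors.

**Remark 2.** As in logistic regression (Foster et al., 2018), the learner must be improper. Let $d=1$, let the $x_t$ and $y_t$ be independent random signs, and put $\epsilon_t=u-1\{y_t=-1\}$. A coefficient $\beta\in[-1,1]$ has loss $\epsilon_t(y_t-x_t\beta)$. Coefficients chosen before seeing $x_t$ therefore have expected regret $E|\sum_t\epsilon_tx_t|\asymp\sqrt T$ at every level.

The strategy behind Theorem 1 comes from backward induction and is not efficient. Algorithm 1 is efficient and loses one logarithmic factor.

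**Theorem 2.** *Assume Condition 1, with features in any Hilbert space, and let $D_T=\log\det(I+\sum_tx_tx_t^\top)$. On every sequence, Algorithm 1 satisfies*
$$
R_T\lesssim(1+D_T)\log T .
$$
*In dimension $d$ this gives $R_T\lesssim d\log^2T$. Each round takes $O(T^2\min(d,T)^2\log T)$ real arithmetic operations and evaluations of elementary functions, besides computing inner products of features.*

For the Gaussian kernel on a bounded subset of $\mathbb R^p$, one has $D_T=O(\log^{p+1}T)$ (Srinivas et al., 2010). The regret against the best function in the kernel's unit ball at each level is then polylogarithmic.

**Remark 3.** Suppose the data are i.i.d. Since $S$ is convex in $Q$, averaging the $T$ forecasting rules gives a predictor whose expected score exceeds $\int_0^1\min_{\|\beta\|\le1}E\ell_u(X^\top\beta,Y)\,du$ by at most the regret bound divided by $T$. The linear model need not be correct.

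The forecasts of an expert vary with the level, whereas $x_t$ does not. The next theorem shows that the rate is then different.

**Theorem 3.** *Let $2\le K\le2^T$. Algorithm 2 with $\eta=\frac12\{(\log K)/T\}^{1/3}$ satisfies*
$$
R_T^{\rm exp}\le4\,T^{1/3}(\log K)^{2/3}
$$
*on every sequence. Conversely, every learner has $R_T^{\rm exp}\gtrsim T^{1/3}(\log K)^{2/3}$ on some sequence.*

Finally, we turn to the classical estimator, for which we need the following condition.

**Condition 3.** The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. with $|Y|\le1$. The class $\mathcal F$ is a convex set of measurable functions with values in $[-1,1]$, and it contains the conditional quantile function $f_u^*$ for every $u$. Every member of $\mathcal F$ is the pointwise limit of a sequence from one countable subclass.

Let $\hat f_u$ minimize $\sum_i\ell_u(f(X_i),Y_i)$ over $\mathcal F$; we assume that a jointly measurable choice exists. Let $\mu(x)=\int_0^1f_u^*(x)\,du$ be the conditional mean. With independent random signs $\varepsilon_i$, define
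$$
\mathfrak R_n=E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\Big[\varepsilon_i(f-\mu)(X_i)-\frac1{32}(f-\mu)^2(X_i)\Big].
$$

**Theorem 4.** *Under Condition 3,*
$$
\frac18E\Big(\int_0^1|\hat f_u(X)-f_u^*(X)|\,du\Big)^2\le\int_0^1E\big\{\ell_u(\hat f_u(X),Y)-\ell_u(f_u^*(X),Y)\big\}\,du\le8\,\mathfrak R_n .
$$
*If $\mathcal F$ lies in a $d$-dimensional linear space, then $8\mathfrak R_n\le64d/n$.*

Up to the constant in the offset, $\mathfrak R_n$ is the complexity that controls least squares over $\mathcal F$ (Liang et al., 2015). The integral on the left bounds the 1-Wasserstein distance between the rearranged estimate and the conditional law of $Y$. That distance is therefore $O(\sqrt{d/n})$ in root mean square for every well-specified bounded linear model.

## 5 Conclusion

Integrating the pinball loss over the levels supplies the curvature that is usually obtained from density assumptions. This determines the minimax regret for linear quantile regression and for level-wise expert selection, and it gives fast statistical rates for convex classes. We have not determined whether a polynomial-time algorithm can remove the extra logarithm in Theorem 2. The constants and running time of Algorithm 1 are not optimized, and we have not tested it numerically.

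## Appendix A: Auxiliary Facts

**(F1)** If $g$ is centered and lies in an interval of length one, then $Eg^2\le1/4$ and $Ee^{\alpha g}\le e^{\alpha^2/8}$ (Hoeffding's lemma). Also, $e^{-s}\le1-s/2$ for $s\in[0,1]$.

**(F2)** Let $Z$ be a sum of $n$ i.i.d. centered variables in $[-1,1]$, each with variance at least $3/16$. Then $E|Z|\ge\sqrt n/7$. Indeed, with $v=EZ^2$ we have $EZ^4\le v+3v^2\le9v^2$, and Hölder's inequality gives $E|Z|\ge v^{3/2}(EZ^4)^{-1/2}\ge\sqrt v/3$.

**(F3)** For positive semidefinite $B,C$ and a positive integer $L$, $\operatorname{tr}\{(BC)^L\}\le\operatorname{tr}(B^LC^L)$ (Lieb and Thirring, 1976).

**(F4)** Let $\vartheta$ and $Z$ have continuously differentiable, compactly supported densities with finite Fisher informations $I_0$ and $I_1$. Suppose we observe $\vartheta+Z_1,\dots,\vartheta+Z_i$, where the $Z_l$ are independent copies of $Z$, independent of $\vartheta$. Every estimator satisfies $E(\hat\vartheta-\vartheta)^2\ge1/(iI_1+I_0)$ (the van Trees inequality; Gill and Levit, 1995).

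**(F5)** Let $\phi_i,\psi_i,B$ be bounded functions on a set, with $|\phi_i(f)-\phi_i(f')|\le|\psi_i(f)-\psi_i(f')|$ for all $f,f'$. For independent random signs $\varepsilon_i$,
$$
E\sup_f\Big\{B(f)+\sum_i\varepsilon_i\phi_i(f)\Big\}\le E\sup_f\Big\{B(f)+\sum_i\varepsilon_i\psi_i(f)\Big\}
$$
(the contraction lemma of Meir and Zhang, 2003).

## Appendix B: Proofs

### B.1 Proof of Lemma 1

By (2) and the definition of $Q_F$,
$$
e_F(u,q)=\int_{-1}^1\big(1\{q\le z\}-1\{u\le F(z)\}\big)\{u-F(z)\}\,dz=\int_{I(u,q)}|F(z)-u|\,dz,
$$
where $I(u,q)$ is the interval between $q$ and $Q_F(u)$. Part (i) follows because $\xi\{q-Q_F(u)\}\le|\xi|\,|I(u,q)|$.

For part (ii), put $\varphi_z(u)=\sum_k\pi_k(u)1\{z\in I(u,q_k(u))\}$ and $m(z)=\int_0^1\varphi_z(u)\,du$. Among functions $\varphi:\mathbb R\to[0,1]$ with integral $m(z)$, the integral $\int\varphi(u)|F(z)-u|\,du$ is smallest for the indicator of an interval centered at $F(z)$, where it equals $m(z)^2/4$. The left side of (ii) is therefore at least
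$$
\frac14\int_{-1}^1m(z)^2dz\ge\frac18\Big(\int_{-1}^1m(z)\,dz\Big)^2 .
$$
By Fubini's theorem this is the right side. ∎

### B.2 Proof of Theorem 1

#### B.2.1 Upper Bound

*Step 1: reduction to a stochastic adversary.* Round $x_t$ and $y_t$ to finite $1/T$-nets of their ranges. By the Lipschitz property this changes the regret by at most 3.

Write $S_\nu(Q,y)=\int\ell_u(Q(u),y)\,\nu(du)$. The value functions of the rounded game satisfy
$$
v_{t-1}(\omega)=\max_x\inf_{Q\in\mathcal Q}\max_y\{S_\nu(Q,y)+v_t(\omega,x,y)\},
$$
where $\omega$ is the data history and $v_T$ is minus the benchmark loss. The expression in braces is convex in $Q$, and $y$ ranges over a finite set. By the minimax theorem, $\inf_Q\max_y$ can be replaced by $\max_F\inf_QE_{y\sim F}$. Choose a maximizing pair $(x_t,F_t)$ at each history, and bound the infimum by taking $Q_t=Q_{F_t}$. This gives
$$
V_T^\nu\le3+\int E\,\mathrm{Reg}_T(u)\,\nu(du).\tag{4}
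$$
Here $y_t=Q_t(U_t)$ for independent uniform variables $U_t$, and $(x_t,F_t)$ is a function of $U_1,\dots,U_{t-1}$. Let $E_{t-1}$ and $P_{t-1}$ denote expectation and probability given those variables.

*Step 2: decomposition at one level.* Fix $u$ and put $q_t=Q_t(u)$ and $\epsilon_t=u-1\{U_t\le u\}$. Monotonicity of $Q_t$ gives $\ell_u(q_t,y_t)=\epsilon_t(y_t-q_t)$. Define
$$
r_t(\beta)=\ell_u(x_t^\top\beta,y_t)-\epsilon_t(y_t-x_t^\top\beta),\qquad e_t(\beta)=e_{F_t}(u,x_t^\top\beta).
$$
By (1), $r_t$ is 1-Lipschitz on the unit ball and takes values in $[0,2]$ there. Since $E_{t-1}\epsilon_t=0$, we have $E_{t-1}r_t(\beta)=e_t(\beta)$. Moreover $\mathrm{Reg}_T(u)=\sup_{\|\beta\|\le1}\{Z_1(\beta)+Z_2(\beta)\}$, where
$$
Z_1(\beta)=\sum_t\{\tfrac12e_t(\beta)-r_t(\beta)\},\qquad Z_2(\beta)=\sum_t\{\epsilon_t(x_t^\top\beta-q_t)-\tfrac12e_t(\beta)\}.
$$
By (F1), $E_{t-1}\exp\{-r_t(\beta)/2\}\le\exp\{-e_t(\beta)/4\}$, so $E\exp\{Z_1(\beta)/2\}\le1$. The function $Z_1$ is $(3T/2)$-Lipschitz, and the ball has a $1/T$-net with at most $(3T)^d$ points. Hence
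$$
E\sup_\beta Z_1(\beta)\le2d\log(3T)+\tfrac32 .\tag{5}
$$

*Step 3: moving the noise onto earlier rounds.* Let $B_t=I+\sum_{s\le t}x_sx_s^\top$ and $\gamma_t=x_t^\top B_t^{-1}x_t<1$. Since $\det B_{t-1}/\det B_t=1-\gamma_t$,
$$
\sum_t\gamma_t\le\log\det B_T\le D:=d\log(1+T/d).
$$
Define $\zeta=\sum_t\epsilon_tB_t^{-1}x_t$ and $\xi_s=\sum_{t\ge s}\epsilon_t\,x_s^\top B_t^{-1}x_t$. Expanding $x_t=B_tB_t^{-1}x_t$ gives $\sum_t\epsilon_tx_t=\zeta+\sum_s\xi_sx_s$. Therefore
$$
Z_2(\beta)=\zeta^\top\beta+\sum_s(\xi_s-\epsilon_s)q_s+\sum_s\{\xi_s(x_s^\top\beta-q_s)-\tfrac12e_s(\beta)\}.
$$
By orthogonality of martingale increments, $E\|\zeta\|^2\le\frac14E\sum_t\gamma_t\le D/4$. The second term does not involve $\beta$. It has mean zero, because $E_{s-1}\xi_s=E_{s-1}\epsilon_s=0$ and $q_s$ is a function of $U_1,\dots,U_{s-1}$. Applying Lemma 1(i) to the third term,
$$
E\sup_\beta Z_2(\beta)\le\tfrac12\sqrt D+\sum_sE\int_{-1}^1E_{s-1}\big(|\xi_s|-\tfrac12|F_s(z)-u|\big)_+dz.\tag{6}
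$$

*Step 4: averaging over the levels.* The Sherman–Morrison formula gives $B_t^{-1}x_tx_t^\top B_t^{-1}\preceq B_{t-1}^{-1}-B_t^{-1}$. On every path, therefore,
$$
\sum_{t\ge s}(x_s^\top B_t^{-1}x_t)^2\le\gamma_s^2+x_s^\top B_s^{-1}x_s\le2\gamma_s .
$$
The coefficients $x_s^\top B_t^{-1}x_t$ are predictable. Applying (F1) successively gives $E_{s-1}e^{\alpha\xi_s}\le e^{\alpha^2\gamma_s/4}$, and so $P_{s-1}(|\xi_s|>v)\le2e^{-v^2/\gamma_s}$ for $v>0$. (If $\gamma_s=0$, then $\xi_s=0$.) This tail bound does not depend on $u$. By Condition 2, for each $z$,
$$
\begin{aligned}
\int E_{s-1}\big(|\xi_s|-\tfrac12|F_s(z)-u|\big)_+\nu(du)
&\le\int_0^\infty2e^{-v^2/\gamma_s}\,\nu\{u:|F_s(z)-u|\le2v\}\,dv\\
&\le\int_0^\infty2e^{-v^2/\gamma_s}(4av+b)\,dv=4a\gamma_s+b\sqrt{\pi\gamma_s}.
\end{aligned}
$$
Combine this with (4)–(6) and $\sum_s\sqrt{\gamma_s}\le\sqrt{TD}$ to obtain
$$
V_T^\nu\le5+2d\log(3T)+\tfrac12\sqrt D+8aD+4b\sqrt{TD}.
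$$
This proves (i) and the upper bound in (ii).

#### B.2.2 Lower Bounds

For (ii), let $p_c(z)=c^{-1}\cos^2\{\pi z/(2c)\}$ on $[-c,c]$. This density has Fisher information $\pi^2/c^2$. Put $r=\max(d-1,1)$, and draw $\vartheta_1,\dots,\vartheta_r$ independently from $p_{1/(4\sqrt r)}$.

Let $j(t)$ cycle through $[r]$, and set $y_t=\vartheta_{j(t)}+Z_t$, where the $Z_t$ are independent with density $p_{1/4}$ and quantile function $Q_Z$. For $d\ge2$, let $x_t$ have entries $1/\sqrt2$ in coordinates $1$ and $j(t)+1$, and zeros elsewhere. Given $\vartheta$, the $u$-quantile of $y_t$ is $x_t^\top\beta(u)$ with $\beta(u)=\sqrt2\,(Q_Z(u),\vartheta)$, and $\|\beta(u)\|\le1$. For $d=1$, take $x_t=1$ and $\beta(u)=Q_Z(u)+\vartheta_1$.

Comparing the learner with $\beta(u)$ and applying Lemma 1(ii) given $\vartheta$ and the past,
$$
ER_T\ge\frac18\sum_tE\Big(\int_0^1Q_t(u)\,du-\vartheta_{j(t)}\Big)^2 .
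$$
Observations with indices other than $j$ are independent of $\vartheta_j$ and its observations, so we may condition on them. Then (F4) gives
$$
ER_T\ge\frac r8\sum_{i=0}^{\lfloor T/r\rfloor-1}\frac1{16\pi^2(i+r)}\ge\frac r{128\pi^2}\log\Big(1+\frac{\lfloor T/r\rfloor}r\Big).
$$
Since $r\ge d/2$ and $\lfloor T/r\rfloor/r\ge T^{1/3}/2$, this is at least a constant times $d\log T$.

For (iii), let $x_t$ be a fixed unit vector. Let the $y_t$ be independent, equal to $-1$ with probability $u$ and to $1$ otherwise. The true quantiles belong to the benchmark class, so the expected regret is nonnegative at every level. At level $u$, the loss of any $q\in[-1,1]$ is $\epsilon_t(y_t-q)$, where $\epsilon_t=u-1\{y_t=-1\}$ is centered. By (F2), the expected regret at that level is $E|\sum_t\epsilon_t|\ge\sqrt T/7$. ∎

### B.3 Proof of Theorem 2

We need two lemmas. The first lets us analyze the potential as if each rank were uniformly distributed. The second bounds its drift under a uniform rank.

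**Lemma 2.** *For any $\kappa:[N]\to\mathbb R$ with average $\bar\kappa$, Steps 2 and 3 of Algorithm 1 satisfy*
$$
\frac1N\sum_i\ell_{u_i}(q_t^i,y_t)+\kappa(J_t)\le\frac1N\sum_i\epsilon_i(J_t)\,y_t+\bar\kappa .
$$

**Lemma 3.** *Suppose that $A_s\preceq2H_s^i$ for all $s<t$ and all $i$. Then in round $t$, $\bar\kappa\le\Phi_{t-1}+3h_t^2+2/T$.*

#### B.3.1 Proof of Lemma 2

Write $J=J_t$, $y=y_t$ and $p_i=N\{\check\kappa(i+1)-\check\kappa(i)\}$. By Step 3, the affine function $j\mapsto\kappa(J)+(j-J)y/N$ lies below $\kappa$, and hence below $\check\kappa$. It follows that $\check\kappa(J)=\kappa(J)$, that $p_i\le y$ for $i<J$, and that $p_i\ge y$ for $i\ge J$. Clipping cannot increase the loss, so
$$
\ell_{u_i}(q_t^i,y)\le\ell_{u_i}(p_i,y)=\epsilon_i(J)(y-p_i).
$$
For each $j$ we have $N^{-1}\sum_i1\{j\le i\}p_i=\check\kappa(N)-\check\kappa(j)$. Averaging this identity over $j$ and subtracting the case $j=J$ gives
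$$
\frac1N\sum_i\epsilon_i(J)p_i=\check\kappa(J)-\frac1N\sum_j\check\kappa(j)\ge\kappa(J)-\bar\kappa .
$$
The two displays prove the lemma. ∎

#### B.3.2 Proof of Lemma 3

In this proof, $E$ averages over a uniform $J_t\in[N]$ with everything else fixed. Since $\tau_s\le1/\lambda$ and $N\ge4$, the definitions give
$$
64L\tau_s\le h_s^2,\qquad h_s\le\tfrac12,\qquad\eta_s^2\tau_s\le L\qquad\text{for all }s.\tag{7}
$$
Fix $i$ and drop it from superscripts. Write $g=g_t$, $w=w_t$, $H=H_{t-1}$ and $\sigma^2=x_t^\top H^{-1}x_t\le2\tau_t$. The variable $g$ is centered and lies in an interval of length one. The window contains $\min(i,k_t)+\min(N-i,k_t)\ge k_t$ ranks. Thus
$$
Ew\ge2,\qquad Lw\sigma^2\le4L\tau_t/h_t\le1.\tag{8}
$$

*The regression terms.* We have $E(g\hat q_t)=0$ and
$$
E\lambda\|\theta_t\|^2-\lambda\|\theta_{t-1}\|^2=\lambda\|H^{-1}x_t\|^2Eg^2\le\sigma^2/4\le h_t^2 .
$$

*The term $\delta_t$.* Shifting the summation index shows that $\sum_l\{\epsilon_l(J_t)-g_t^l\}$ is half the sum of $\epsilon_l(J_t)$ over $1\le l\le k_t$ plus half the sum over $N-k_t\le l\le N-1$. Each of these $2k_t$ terms has $E|\epsilon_l(J_t)|=2u_l(1-u_l)\le2h_t$. Hence $E\delta_t\le2h_t^2$.

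*The statistic $G_t$.* Put $v=H^{-1/2}x_t$, $W=H^{-1/2}A_tH^{-1/2}$ and $C=(I+wvv^\top)^{-1}$, so that $G_t=\operatorname{tr}\{(WC)^L\}$. The map $B\mapsto\operatorname{tr}B^L$ is convex on positive semidefinite matrices, which gives
$$
G_{t-1}=\operatorname{tr}\{(W-vv^\top)^L\}\ge\operatorname{tr}W^L-Lv^\top W^{L-1}v .
$$
By Bernoulli's inequality and (8),
$$
1-(1+w\sigma^2)^{-L}\ge\frac{Lw\sigma^2}{1+Lw\sigma^2}\ge\tfrac12Lw\sigma^2 .
$$
Thus $C^L\preceq I-\frac12Lwvv^\top$, and (F3) yields $G_t\le\operatorname{tr}W^L-\frac12Lw\,v^\top W^Lv$. Using $Ew\ge2$,
$$
EG_t-G_{t-1}\le Lv^\top(W^{L-1}-W^L)v\le\|v\|^2=\sigma^2\le1,
$$
because $Lz^{L-1}(1-z)\le1$ for all $z\ge0$.

*The statistics $M_{s,t}$.* The matrices $H_s$ increase with $s$, so $x_s^\top H_r^{-1}x_s\le2\tau_s$ whenever $s\le t$ and $r\ge s-1$. In particular, (7) shows that the new statistic satisfies $M_{t,t}\le1$.

For $s<t$, put $\alpha=\eta_sx_s^\top H^{-1}x_t$. By the Cauchy–Schwarz inequality and (7),
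$$
\alpha^2\le2\eta_s^2\tau_s\sigma^2\le4L\tau_t\le h_t,
$$
so $\alpha^2w/2\le1$. In round $t$, the argument of the hyperbolic cosine changes by $\alpha g$. By the Sherman–Morrison formula and (8), the exponent in $M_{s,t}$ changes by $-\alpha^2w/\{2(1+w\sigma^2)\}\le-\alpha^2w/4$. For either sign, (F1) gives
$$
Ee^{\pm\alpha g-\alpha^2w/4}\le\big(Ee^{\pm2\alpha g}\,Ee^{-\alpha^2w/2}\big)^{1/2}\le\big\{e^{\alpha^2/2}(1-\alpha^2/2)\big\}^{1/2}\le1 .
$$
Writing the hyperbolic cosine as an average of two exponentials, we conclude that $EM_{s,t}\le M_{s,t-1}$.

The test statistics therefore contribute at most $2(N-1)/T^2\le2/T$ to the drift, and the other terms contribute at most $3h_t^2$. ∎

#### B.3.3 Proof of Theorem 2 Given Lemmas 2 and 3

*Step 1: the test statistics stay bounded.* We prove by induction that $A_t\preceq2H_t^i$ for all $i$. This holds at $t=0$, where also $\Phi_0=(N-1)d/T^2\le1$. Suppose it holds at all times before $t$. Summing Lemmas 2 and 3 over the rounds gives
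$$
\frac1N\sum_i\sum_{s\le t}\ell_{u_i}(q_s^i,y_s)+\Phi_t\le\frac1N\sum_i\sum_{s\le t}\epsilon_i(J_s)y_s+3+3\sum_{s\le t}h_s^2 .\tag{9}
$$
The right side is at most $T+3+3T/4\le T^2$.

The ridge estimator $\hat\beta$ behind $\hat q_s^i$ satisfies $\lambda\|\hat\beta\|^2\le\sum_{r<s}w_r^iy_r^2\le2T^2$, by comparing its objective value with that of zero. Hence $|\hat q_s^i|\le T$, and $N^{-1}\sum_i\sum_sg_s^i\hat q_s^i\ge-T^2$. Every other term on the left of (9) is nonnegative. It follows that
$$
G_t^i\le2T^4\le2^L,\qquad M_{s,t}^i\le2^L .
$$
The first bound shows that all eigenvalues of $A_t(H_t^i)^{-1}$ are at most 2, which completes the induction.

Let $\xi_s^i=x_s^\top(\theta_T^i-\theta_s^i)$. The second bound at $t=T$ gives $\cosh(\eta_s\xi_s^i)\le(2e)^L$. Hence $\eta_s|\xi_s^i|\le L+(L+1)\log2\le2L$, and so
$$
|\xi_s^i|\le h_s/4,\qquad w_s^i|\xi_s^i|\le\tfrac12 .\tag{10}
$$

*Step 2: a dual certificate.* Fix $i$, drop it from superscripts, and put $a_s=g_s-w_s\xi_s$. Exchanging the order of summation gives
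$$
\sum_tg_tx_t=\sum_tH_{t-1}(\theta_t-\theta_{t-1})=\lambda\theta_T+\sum_sw_s\xi_sx_s,\qquad\sum_sw_s\xi_sy_s=\sum_tg_t\hat q_t .
$$
For every $\beta$, therefore,
$$
\sum_sa_s(y_s-x_s^\top\beta)=\sum_tg_t(y_t-\hat q_t)-\lambda\theta_T^\top\beta .\tag{11}
$$

Let $\tilde u_s^i=(u_{i-k_s}+u_{i+k_s})/2$. If $w_s=0$, then $a_s=g_s\in\{\tilde u_s^i-1,\tilde u_s^i\}$. Otherwise $g_s=\tilde u_s^i-1/2$, and (10) gives $a_s\in[\tilde u_s^i-1,\tilde u_s^i]$. In both cases $a_s-\tilde u_s^i+u_i\in[u_i-1,u_i]$. For $\|\beta\|\le1$, (1) then gives
$$
\ell_{u_i}(x_s^\top\beta,y_s)\ge a_s(y_s-x_s^\top\beta)-2|\tilde u_s^i-u_i| .
$$
The difference $|\tilde u_s^i-u_i|$ is at most $h_s/2$ and is nonzero for at most $2k_s$ levels. Hence $N^{-1}\sum_i|\tilde u_s^i-u_i|\le h_s^2$. Using (11) and $\|\theta\|\le\|\theta\|^2+1/4$, we obtain
$$
\begin{aligned}
\frac1N\sum_i\min_{\|\beta\|\le1}\sum_t\ell_{u_i}(x_t^\top\beta,y_t)
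&\ge\frac1N\sum_i\Big\{\sum_tg_t^i(y_t-\hat q_t^i)-\lambda\|\theta_T^i\|^2\Big\}-\frac\lambda4-2\sum_th_t^2\\
&\ge\frac1N\sum_i\sum_t\epsilon_i(J_t)y_t-\Phi_T-\frac\lambda4-2\sum_th_t^2 .
\end{aligned}
$$
The last step uses the definition of $\delta_t$, the bound $|y_t|\le1$, and nonnegativity of the test statistics. Combining this with (9) at $t=T$,
$$
\frac1N\sum_i\mathrm{Reg}_T(u_i)\le3+\frac\lambda4+5\sum_th_t^2 .
$$

*Step 3: all levels and running time.* For $q,y\in[-1,1]$ we have $|\ell_u(q,y)-\ell_{u'}(q,y)|\le2|u-u'|$. Hence $\mathrm{Reg}_T(u)\le\mathrm{Reg}_T(u_i)+4$ on $(u_{i-1},u_i]$, and the last interval contributes at most $2T/N=2$ to $R_T$. Also,
$$
h_t^2\le128L\tau_t+2/T^2,\qquad\sum_t\tau_t\le2\sum_t\log(1+\tau_t)=2\log\det(A_T/\lambda)\le2D_T .
$$
Altogether, $R_T\le14+256L+1280LD_T$. In dimension $d$, $D_T\le d\log(1+T/d)$.

As $j$ varies, the pair $(g_t^i,w_t^i)$ takes at most three values at each level. Each value requires $O(Td^2+d^3\log T)$ operations to evaluate the corresponding terms of (3), where $d\le T$. Assembling $\kappa$, finding its convex minorant and updating the Gram–Schmidt coordinates take $O(T^2)$ further operations. ∎

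### B.4 Proof of Theorem 3

*Upper bound.* Fix a round, drop $t$, and put $p_z(u)=\sum_k\pi_k(u)1\{q_k(u)\le z\}$. By (2),
$$
\int_0^1\sum_k\pi_k(u)\ell_u(q_k(u),y)\,du-S(Q,y)=\int_{-1}^1\!\int_0^1\big(p_z(u)-1\{u\le F(z)\}\big)\big(u-1\{y\le z\}\big)\,du\,dz .
$$
The first factor integrates to zero in $u$, so this difference does not depend on $y$. It therefore equals its average under $y\sim F$, which is $\int_0^1\sum_k\pi_k(u)e_F(u,q_k(u))\,du$. By Lemma 1(ii) it is at least $\Delta^2/8$, where
$$
\Delta=\int_0^1\sum_k\pi_k(u)|q_k(u)-Q(u)|\,du .
$$

Let $\Lambda(u)=-\eta^{-1}\log\sum_k\pi_k(u)e^{-\eta\ell_u(q_k(u),y)}$. Since $\eta\le1/2$ and $e^s\le1+s+s^2$ for $s\le1$, the mean loss under $\pi(u)$ exceeds $\Lambda(u)$ by at most $\eta$ times the variance of the loss. That variance is at most
$$
\sum_k\pi_k(u)\{\ell_u(q_k(u),y)-\ell_u(Q(u),y)\}^2\le2\sum_k\pi_k(u)|q_k(u)-Q(u)| .
$$
Thus
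$$
S(Q,y)-\int_0^1\Lambda(u)\,du\le2\eta\Delta-\Delta^2/8\le8\eta^2 .
$$
At each level, the sum of $\Lambda(u)$ over the rounds telescopes and is at most the best expert's loss plus $(\log K)/\eta$. Hence $R_T^{\rm exp}\le(\log K)/\eta+8\eta^2T$, which is the stated bound.

*Lower bound.* Put $r=\lfloor\log_2K\rfloor$, $m=\lfloor(T/r)^{1/3}\rfloor\ge1$ and $\rho=1/(28m)$. For $j\in[m]$, let $c_j=1/4+(2j-1)/(4m)$ and $I_j=(c_j-\rho,c_j+\rho]$. These intervals are disjoint. Index the experts by $\sigma\in\{-1,1\}^r$, duplicating some if $K>2^r$.

There is one phase of $m^2$ rounds for each $(j,l)\in[m]\times[r]$. In that phase the responses are independent, equal to $-1$ with probability $c_j$ and to $1$ otherwise. Expert $\sigma$ forecasts $-1$ at levels below $I_j$, the value $\sigma_l$ on $I_j$, and $1$ above $I_j$. In any remaining rounds, the response and all expert forecasts are zero.

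At every level, the learner's expected loss is at least that of the true quantiles. In phase $(j,l)$, all experts give the true quantile outside $I_j$. For $u\in I_j$, the coordinate $\sigma_l$ affects only phase $(j,l)$, so the best expert at level $u$ optimizes each of these $r$ phases separately.

In one such phase, the loss of $q\in[-1,1]$ is $\epsilon_t(y_t-q)$, where $\epsilon_t=u-1\{y_t=-1\}$ and $|E\epsilon_t|\le\rho$. By (F2), the expected gain of the best sign over the true quantile is at least
$$
E\Big|\sum_t\epsilon_t\Big|-m^2\rho\ge\frac m7-2m^2\rho=\frac m{14}.
$$
Integrating over $I_j$ and summing over the $mr$ phases gives
$$
ER_T^{\rm exp}\ge\frac{mr}{196}\gtrsim T^{1/3}(\log K)^{2/3}.\qquad∎
$$

### B.5 Proof of Theorem 4

The first inequality is Lemma 1(ii), applied given the sample and $X$.

For the second, let $F_x$ be the conditional distribution function of $Y$ given $X=x$. Fix $u$ and write
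$$
\ell_f(x,y)=\ell_u(f(x),y)-\ell_u(f_u^*(x),y),\qquad e_f(x)=e_{F_x}(u,f(x)).
$$
Let $P$ and $P_n$ denote population and sample averages. Since $P\ell_f=Pe_f$ and $P_n\ell_{\hat f_u}\le0$,
$$
P\ell_{\hat f_u}\le\sup_f(P\ell_f-3P_n\ell_f)=\sup_f\big\{(P-P_n)(3\ell_f-e_f)-(P+P_n)e_f\big\}.
$$
Replace $P$ by the average over an independent sample, which by Jensen's inequality can only increase the expected supremum. The last term is unchanged when paired observations are swapped between the samples. Symmetrization therefore gives
$$
EP\ell_{\hat f_u}\le\frac2nE\sup_f\sum_i\big[\varepsilon_i\{3\ell_f(X_i,Y_i)-e_f(X_i)\}-e_f(X_i)\big].
$$
The expression in braces is a 4-Lipschitz function of $f(X_i)$. By (F5), $EP\ell_{\hat f_u}\le(2/n)E\sup_f\Psi(u,f)$, where
$$
\Psi(u,f)=\sum_i\big\{4\varepsilon_i(f-f_u^*)(X_i)-e_{F_{X_i}}(u,f(X_i))\big\}.
$$

The same signs $\varepsilon_i$ can now be used at every level. Fix the signs and the covariates. The supremum may be taken over the countable subclass of Condition 3. By monotone convergence, $\int_0^1\sup_f\Psi(u,f)\,du$ is then a limit of integrals $\int_0^1\Psi(u,f_u)\,du$ in which $u\mapsto f_u$ is measurable and takes finitely many values in $\mathcal F$. For such a selection, $\bar f=\int_0^1f_u\,du$ belongs to $\mathcal F$ by convexity, and Lemma 1(ii) gives
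$$
\int_0^1\Psi(u,f_u)\,du\le\sum_i\Big\{4\varepsilon_i(\bar f-\mu)(X_i)-\frac18(\bar f-\mu)^2(X_i)\Big\}.
$$
Taking the supremum over $\bar f$ and then expectations yields $\int_0^1EP\ell_{\hat f_u}\,du\le8\mathfrak R_n$.

If $\mathcal F$ lies in a $d$-dimensional space, the vectors $((f-\mu)(X_i))_{i\le n}$ lie in a subspace of $\mathbb R^n$ of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto it. On that subspace, $\varepsilon^\top v-\|v\|^2/32\le8\|\Pi\varepsilon\|^2$. Since $E\|\Pi\varepsilon\|^2\le d$, we obtain $\mathfrak R_n\le8d/n$. ∎
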